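# Monotone ReLU Networks: Exact Characterization and Exponential Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

ReLU networks compute all continuous piecewise linear functions, and input convex networks compute all the convex ones, but it has been open which functions are computed by ReLU networks with nonnegative weights. We give a necessary and sufficient condition: a finite recursion on the linear regions of the function, which amounts to a linear program of exponential size. We then show that no efficient condition exists. Recognizing these functions, and deciding whether such a network of any size fits a data set, are EXPTIME-complete already for two inputs. Some functions of two variables with $m$ pieces are representable, but only with $2^{\Omega(\sqrt m)}$ neurons. One subtraction removes these obstacles: the differences of two such networks are described by a local condition.

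## 1. Introduction

Nonnegative weights are a standard way to make a neural network monotone or convex. They are used in monotone networks (Daniels & Velikova, 2010), input convex networks (Amos et al., 2017) and deep submodular functions (Bilmes & Bai, 2017). The sign constraint guarantees the desired shape, but it may also exclude functions that have this shape.

For two related models, the representable functions are known. Unrestricted ReLU networks compute every continuous piecewise linear function (Arora et al., 2018). Input convex networks, which allow negative weights only on the inputs, compute every convex one (Chen et al., 2019).

Networks in which all weights are nonnegative behave differently. Bakaev et al. (2026) showed that their functions are convex and nondecreasing and have nondecreasing gradients. They proved that these conditions suffice for homogeneous functions of two variables and do not suffice for three variables. They left a complete characterization as an open problem. The difficulty is that later neurons can hide the linear regions of earlier ones, so the function gives no evident bound on the network. To our knowledge, the question was not known to be decidable.

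We solve this problem. A function with $m$ pieces is representable exactly when it can be taken apart by splitting it into convex summands and discarding linear regions one at a time. Similar operations on polytopes were used for lower bounds by Valerdi (2024) and Bakaev et al. (2026). The new point is that they can be carried out on the regions of the given function alone, and that the resulting condition is also sufficient. It follows that depth $m-1$ always suffices and that limits of networks yield no new piecewise linear functions.

Our condition takes exponential time to check, and we prove that the problem is EXPTIME-complete in the plane. Hence no criterion can be checked in polynomial time, and this conclusion needs no complexity assumption. The same holds for fitting data with unlimited width and depth. For input convex networks, that task is a linear program of polynomial size.

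We also show that a representable function of two variables can require $2^{\Omega(\sqrt m)}$ neurons. Exponential lower bounds were known for monotone maxout and input convex networks in growing dimension (Hertrich & Loho, 2024; Hertrich & Stargalla, 2026), but bounds for those models never exceed the number of pieces. Finally, we characterize the differences of two networks with nonnegative weights, an architecture proposed by Nar & Sastry (2018).

Section 2 gives the characterization and Section 3 its complexity. Section 4 contains the size bound, Section 5 treats differences of networks, and Section 6 lists remaining questions.

## 2. Functions Computed by Monotone Networks

We write $(t)_+=\max\{t,0\}$, denote the all-ones vector by $\mathbf 1$, and compare vectors coordinatewise. Piecewise linear functions are continuous and have finitely many affine pieces. Let $\mathcal L$ be the set of affine functions on $\mathbb R^n$ with nonnegative gradient. A *monotone network* with neurons $G_1,\dots,G_p$ and output $F$ is given by

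$$
G_j=\Big(\ell_j+\sum_{i<j}w_{ji}G_i\Big)_+,\qquad F=\ell+\sum_j w_jG_j,
$$

where $\ell,\ell_j\in\mathcal L$ and all weights are nonnegative. Its depth is the largest number of neurons on a path of nonzero weights.

Let $\mathcal N$ be the set of all outputs. This is the class $\mathsf{ReLU}^+_n$ of Bakaev et al. (2026). It is a convex cone, it is closed under $(\cdot)_+$, and its members are convex and nondecreasing. Let $\overline{\mathcal N}$ be the set of real-valued pointwise limits of sequences in $\mathcal N$.

For example, let $v_0,\dots,v_q$ be affine with $\nabla v_0\le\dots\le\nabla v_q$, and let $G\in\mathcal N$. Then

$$
\max\{v_0,\dots,v_{q-1},\,v_q+G\}=v_0+\Big(v_1-v_0+\big(\cdots+(v_q-v_{q-1}+G)_+\cdots\big)_+\Big)_+ . \tag{1}
$$

This function lies in $v_0+\mathcal N$, and so in $\mathcal N$ if $v_0\in\mathcal L$.

To go from a function back to its network, we remove the neurons that are never switched off.

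**Proposition 1.** *Let $F$ be the output or a neuron of a monotone network, and let $X\subset\mathbb R^n$ be finite and nonempty. There are $\ell\in\mathcal L$ and neurons $G_j$ of the network, with coefficients $c_j>0$, such that each of these neurons vanishes at a point of $X$ and*

$$
F\ge \ell+\sum_j c_jG_j\ \text{ on }\mathbb R^n,\quad\text{with equality on }X.
$$

*Proof.* Write $F$ as a member of $\mathcal L$ plus a nonnegative combination of neurons. For $j=p,\dots,1$, if $G_j$ is positive on all of $X$, replace it in this expression by $\ell_j+\sum_{i<j}w_{ji}G_i$. This preserves the values on $X$, increases no value, and introduces only earlier neurons. ∎

**Proposition 2.** *Let $A_1,\dots,A_q$, with $q\ge1$, be closed convex sets with nonempty interior, and let $F$ be affine on each of them.*

*(a) If $F$ is the output or a neuron of a monotone network, then $F=\ell+\sum_jc_jG_j$ on $\bigcup_i A_i$. Here $\ell\in\mathcal L$, $c_j>0$, and each $G_j$ is a neuron of the network that is affine on every $A_i$ and zero on at least one.*

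*(b) If $F\in\overline{\mathcal N}$, then $F=\ell+\sum_iS_i$ on $\bigcup_i A_i$. Here $\ell\in\mathcal L$, and each $S_i\in\overline{\mathcal N}$ is nonnegative, affine on every $A_k$, and zero on $A_i$.*

*Proof.* Let $X$ consist of one interior point $x_i$ of each $A_i$.

(a) Proposition 1 gives a convex function $S=\ell+\sum c_jG_j\le F$ that equals $F$ on $X$. On $A_i$, the convex function $S-F$ attains its maximum at an interior point, so $S=F$ there. A sum of convex functions is affine on $A_i$ only if every summand is. Finally, a nonnegative affine function on $A_i$ that vanishes at $x_i$ vanishes on $A_i$.

(b) Let $F^t\to F$ with $F^t\in\mathcal N$. Grouping the neurons in Proposition 1 gives $S^t=\ell^t+\sum_iS_i^t\le F^t$, with equality on $X$, where $S_i^t\in\mathcal N$ is nonnegative and $S_i^t(x_i)=0$. By convexity,

$$
2F^t(x_1)-F^t(2x_1-x)\le S^t(x)\le F^t(x).
$$

Hence $S^t(\rho\mathbf 1)-S^t(-\rho\mathbf 1)$ is bounded in $t$ for every $\rho>0$. All summands of $S^t$ are nondecreasing, so this number bounds the oscillation of each of them on $[-\rho,\rho]^n$. Thus the $S_i^t$, and then also $\ell^t$, are bounded on compact sets uniformly in $t$. They converge along a subsequence (Rockafellar, 1970, Theorem 10.9), and the argument of (a) applies to the limits. ∎

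Now let $f$ be convex and piecewise linear. Its *pieces* are the affine functions that agree with it on a nonempty open set. Let $V$ be the set of pieces, and let $C_v=\{x:f(x)=v(x)\}$ be the *cell* of $v\in V$. Two pieces are *adjacent* if their cells share a facet. The cell $C_v$ is defined by the inequalities $v\ge w$ for $w$ adjacent to $v$.

Call $f$ *oriented* if the gradients of adjacent pieces are always comparable. This is the "positive edges" condition of Bakaev et al. (2026). For adjacent pieces, draw an arc $u\to v$ if $\nabla u\le\nabla v$. The graph is acyclic because distinct pieces have distinct gradients. A set $T\subseteq V$ is an *upper set* if no arc leaves it. A *source* of $T$ is a member that receives no arc from $T$. Removing a source from an upper set leaves an upper set.

Let $\mathcal D(T)$ be the cone of families $\phi=(\phi_v)_{v\in T}$ of affine functions such that

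$$
\phi_v\ge\phi_u\ \text{ on } C_v\qquad\text{for all }u,v\in T.
$$

These families describe the convex functions that are affine on each cell of $T$. For upper sets $T$, define convex cones $\mathcal R(T)$ recursively. Let $\mathcal R(\emptyset)$ consist of the empty family, and let

$$
\mathcal R(T)=\mathcal L+\sum_{v\text{ source of }T}\big\{\phi\in\mathcal D(T):\ \phi_v=0,\ \ \phi|_{T\setminus v}\in\mathcal R(T\setminus v)\big\}. \tag{2}
$$

A member of $\mathcal L$ is read here as a constant family. In words, we subtract a nondecreasing affine function and split the rest into convex summands, each vanishing on a source cell. We then discard that cell and continue with each summand separately.

**Theorem 1.** *For a convex piecewise linear function $f:\mathbb R^n\to\mathbb R$ with $m$ pieces, the following are equivalent:*

1. *$f\in\mathcal N$;*
2. *$f\in\overline{\mathcal N}$;*
3. *$f$ is oriented and $(v)_{v\in V}\in\mathcal R(V)$.*

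*If they hold, $f$ is computed by a monotone network of depth at most $m-1$ with at most $2\cdot m!$ neurons.*

*Proof.* Clearly 1 implies 2.

*2 implies 3.* Let $u,v$ be adjacent. Proposition 2(b) gives $f=\ell+S_u+S_v$ on $C_u\cup C_v$. On $C_v$, the function $S_u$ is affine, nonnegative, and zero on the common facet. So it equals $\lambda(v-u)$ there, with $\lambda\ge0$. Likewise $S_v=\mu(u-v)$ on $C_u$, with $\mu\ge0$. Subtracting $u=\ell+\mu(u-v)$ from $v=\ell+\lambda(v-u)$ gives $\lambda+\mu=1$. Both $S_u$ and $S_v$ are nondecreasing, so $v-u$ or $u-v$ lies in $\mathcal L$. Thus $f$ is oriented.

We next show, by induction on $|T|$, that if $F\in\overline{\mathcal N}$ is affine on each cell of an upper set $T$, then its affine functions on these cells form a member of $\mathcal R(T)$. The empty case is trivial. Otherwise, write $F=\ell+\sum_{w\in T}S_w$ by Proposition 2(b). The family $\phi$ of any one summand lies in $\mathcal D(T)$ by convexity, and it has a zero entry.

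Suppose that $\phi_w=0$ and $u\to w$ with $u\in T$. As above, $\phi_u=\mu(u-w)$ with $\mu\ge0$, and $\phi_u\in\mathcal L$ forces $\mu=0$. Following arcs backwards, we find a source $v$ with $\phi_v=0$. The induction hypothesis gives $\phi|_{T\setminus v}\in\mathcal R(T\setminus v)$. So every summand has the form required by (2).

*3 implies 1.* If a piece has no outgoing arc, its cell contains $\rho\mathbf 1$ in its interior for all large $\rho$. Hence there is exactly one such piece, and every piece has a directed path to it. In an upper set with at least two members, every source therefore has an outgoing arc.

We show by induction that for every $\phi\in\mathcal R(T)$, some network of depth at most $|T|-1$ equals $\phi_w$ on $C_w$ for all $w\in T$. For $|T|=1$ we have $\mathcal R(T)=\mathcal L$. For $|T|\ge2$, it suffices to treat one term of (2). Let $v$ be a source, let $\phi\in\mathcal D(T)$ satisfy $\phi_v=0$, and let $G$ be a network for $\phi|_{T\setminus v}$. We claim that $(G)_+$ is a network for $\phi$.

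On $C_w$ with $w\in T\setminus v$, we have $G=\phi_w\ge\phi_v=0$. Now let $x\in C_v$. Since $v$ has an outgoing arc, the ray $x+\rho\mathbf 1$, $\rho\ge0$, has a last point $x'$ in $C_v$. Some piece $w$ adjacent to $v$ then satisfies $w(x')=v(x')$ and $\mathbf 1^\top\nabla(w-v)>0$. Thus $v\to w$, so $w\in T\setminus v$, and $x'\in C_v\cap C_w$. Monotonicity gives

$$
G(x)\le G(x')=\phi_w(x')\le\phi_v(x')=0.
$$

This proves the claim. The number $p_k$ of neurons used when $|T|=k$ satisfies $p_1=0$ and $p_k\le k(1+p_{k-1})$, so $p_m\le (e-1)\,m!$. ∎

By Farkas' lemma, an affine function is nonnegative on $C_v$ exactly when it is a nonnegative combination of $1$ and the functions $v-w$, $w\in V$. Unfolding (2) therefore turns condition 3 into a linear program whose size is $m!$ times a polynomial.

Every convex nondecreasing activation on $\mathbb R$ is a locally uniform limit of functions $c+\sum_i\alpha_i(t-t_i)_+$ with $\alpha_i\ge0$. So a function that fails condition 3 is not a limit of networks with nonnegative weights and such activations either.

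A similar recursion handles finite data.

**Proposition 3.** *For finite $X\subset\mathbb R^n$, the set $\{F|_X:F\in\mathcal N\}$ is a polyhedral cone. It is the projection of an explicit linear system whose size is $|X|!$ times a polynomial.*

*Proof.* For $T\subseteq X$, let $\mathcal A(T)$ be the convex cone of those $g\in\mathbb R^X$ for which some $F\in\mathcal N$ satisfies $F\le g$ on $X$ and $F=g$ on $T$. The set in question is $\mathcal A(X)$, and $\mathcal A(\emptyset)=\mathbb R^X$. For $T\neq\emptyset$ we claim that

$$
\mathcal A(T)=\mathcal L|_X+\{g\ge0:g|_T=0\}+\sum_{x\in T}\{g\in\mathcal A(T\setminus x):g\ge0,\ g(x)=0\}.
$$

Proposition 1, applied to $T$, gives the inclusion $\subseteq$. Conversely, the first two terms lie in $\mathcal A(T)$. If $F$ witnesses $g\in\mathcal A(T\setminus x)$, where $g\ge0$ and $g(x)=0$, then $(F)_+$ witnesses $g\in\mathcal A(T)$. Unfolding the identity gives the linear system. ∎

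## 3. Hardness of Recognition

The recursion (2) alternates between splitting a function and imposing a constraint on each summand. We first show that functions of two variables can impose an arbitrary sequence of constraints of a simple form. We then show that such sequences encode exponentially long computations.

### 3.1. A Family of Functions in the Plane

Let $\Delta\subset\mathbb R^N$ be the probability simplex, with vertices $e_1,\dots,e_N$, and let $y^*\in\Delta$ have positive coordinates. Let $L_1,\dots,L_r$ be nonzero linear forms with nonnegative coefficients. Define

$$
K_k=\{y\in\Delta: L_k(y)=0\ \text{ or }\ L_k(y)\ge1\},\qquad M_{r+1}=\Delta,\qquad M_k=\operatorname{conv}(K_k\cap M_{k+1}). \tag{3}
$$

We construct a function $f(s,z)$ that lies in $\mathcal N$ exactly when $y^*\in M_1$.

The construction moves a unit mass among the positions $0,\dots,r+1$. Let $b_0,\dots,b_{r+1}$ be the corresponding unit vectors, and put $J=r+N$. Choose a rational $\varepsilon\in(0,1]$ with $\varepsilon\sum_kL_k(e_j)<1$ for all $j$. For $1\le k\le r$ and $1\le j\le N$, set

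$$
\begin{aligned}
\tau_k(y)&=L_k(y), & \delta_k&=\varepsilon(b_k-b_0),\\
\tau_{r+j}(y)&=y_j, & \delta_{r+j}&=b_{r+1}-\pi_j,\qquad\text{where }\ \pi_j=b_0+\sum_{k\le r}L_k(e_j)\delta_k .
\end{aligned}
$$

For $y\in\Delta$ and $0\le k\le J$, let $\theta_k(y)=b_0+\sum_{l\le k}\tau_l(y)\delta_l$. Each $\pi_j$ is a probability vector and $\theta_r(y)=\sum_jy_j\pi_j$. It follows that every $\theta_k(y)$ is a probability vector and that $\theta_J(y)=b_{r+1}$. For $k\le r$, the support of $\theta_k(y)$ lies in $\{0,\dots,k\}$, with equality when $y=y^*$.

For a vector $\theta$, write $H[\theta](s)=\sum_i\theta(i)(s-i)_+$. Define

$$
a_k=z+s-k(r+2),\qquad u_k=a_k+H[\delta_k],\qquad F_y^k=H[\theta_k(y)]+\sum_{l>k}\tau_l(y)\,(u_l)_+ .
$$

The function $F_y^k$ depends affinely on $y$. Since $-(r+1)\le H[\delta_k]\le0$, we have $u_k\ge u_{k+1}+1$. Consequently,

$$
F_y^{k-1}=\max\big\{H[\theta_{k-1}(y)],\ \ \tau_k(y)\,a_k+F_y^k\big\}. \tag{4}
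$$

Indeed, the second term minus the first is $\tau_ku_k+\sum_{l>k}\tau_l(u_l)_+$. This is nonnegative where $u_k\ge0$, and it equals $\tau_ku_k\le0$ elsewhere.

Our function is

$$
f=F^0_{y^*}=\max_{0\le k\le J}\Big\{H[\theta_k(y^*)]+\sum_{l\le k}\tau_l(y^*)\,a_l\Big\}. \tag{5}
$$

It is an explicit maximum of at most $(J+1)(r+3)$ members of $\mathcal L$.

The disjoint curves $u_k=0$ divide the plane into *rows* $0,\dots,J$, numbered upwards. Term $k$ attains the maximum in (5) on row $k$. All $\tau_l(y^*)$ are positive, so the cells of $f$ are obtained by cutting row $k$ along the lines $s=i$ for $i$ in the support of $\theta_k(y^*)$. The slopes of $H[\delta_k]$ are at least $-1$, so each $u_k$ is nondecreasing. Hence $f$ is oriented.

Let $B=[-1,r+2]\times[-1,(J+2)(r+2)]$. Every curve $u_k=0$ crosses this box from left to right without touching its top or bottom. In the rest of this subsection, rows and cells are intersected with $B$. For $1\le k\le r$, let $\Omega_k$ be the union of rows $k,\dots,J$ and one *extra cell*: the rightmost cell of row $k-1$, where $s\ge k-1$.

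**Proposition 4.** *Let $G$ be convex, and affine on every cell of $\Omega_k$. Then $\partial_zG$ is constant on each of the rows $k,\dots,J$. Let $\eta(G)\in\mathbb R^N$ list its jumps across the curves $u_{r+1}=0,\dots,u_J=0$. There are $t\ge0$ and $y\in\Delta$ such that $\eta(G)=ty$ and $G-tF_y^{k-1}$ is affine on $\Omega_k$.*

*If, in addition, $G$ is nondecreasing, $G$ vanishes on a cell of $\Omega_k$, and $t>0$, then $y\in K_k$.*

*Proof.* Neighboring cells of a row meet along a vertical segment. So on row $l\ge k$, the function $G$ is given by a formula

$$
q_lz+H[\theta_l'](s)+(\text{an affine function of }s),
$$

where the support of $\theta'_l$ lies in that of $\theta_l(y^*)$. In particular $\theta_J'=tb_{r+1}$ for some $t$. On the extra cell $G$ is affine, say with $\partial_zG=q_{k-1}$. By convexity, $\tau_l':=q_l-q_{l-1}\ge0$ for $l\ge k$.

The formulas on the two sides of the curve $u_l=0$ agree on that curve, so their difference is $\tau'_lu_l$. This holds for $-1\le s\le r+2$ if $l>k$, and for $k-1\le s\le r+2$ if $l=k$. Add these differences and compare the changes of slope at $s=i$. We obtain

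$$
t\,b_{r+1}(i)=\sum_{l\ge k}\tau_l'\,\delta_l(i)\qquad(k\le i\le r+1).
$$

Write $\eta=\eta(G)$, so that $\eta_j=\tau'_{r+j}\ge0$. The equation for $i=r+1$ says that $t=\sum_j\eta_j$. Hence $\eta=ty$ for some $y\in\Delta$. For $k\le i\le r$, the equation says that $0=\varepsilon\tau_i'-\varepsilon L_i(\eta)$. Thus $\tau'_l=t\,\tau_l(y)$ for all $l\ge k$.

The function $G-tF_y^{k-1}$ is therefore affine on row $J$, and its formula does not change across any curve $u_l=0$ with $l\geq k$. So it is affine on $\Omega_k$.

Under the additional assumptions, the gradients of $G$ on the cells of $\Omega_k$ have a least element, namely zero. Since $t>0$, the gradients of $F_y^{k-1}$ on these cells also have a least element. Put $\tau=L_k(y)$. The gradient of $F_y^{k-1}$ is $(1,0)$ on the extra cell and $(\tau,\tau)$ on the leftmost cell of row $k$. On all the rows $k,\dots,J$, its second coordinate is at least $\tau$. If $\tau>0$, the least element must be $(1,0)$, and so $\tau\ge1$. ∎

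**Theorem 2.** *If $y^*\in M_1$, then $f\in\mathcal N$. Conversely, suppose that a monotone network with $p$ neurons equals $f$ on $B$. Then there are sets $Y_k\subseteq K_k\cap M_{k+1}$, $1\le k\le r$, each with at most $p$ points, such that*

$$
y^*\in\operatorname{conv}Y_1,\qquad Y_k\subseteq\operatorname{conv}Y_{k+1}\quad(k<r).
$$

*In particular, $y^*\in M_1$.*

*Proof.* We first observe that

$$
F_y^k\in\mathcal N\ \text{ and }\ \tau_k(y)\in\{0\}\cup[1,\infty)\quad\Longrightarrow\quad F_y^{k-1}\in\mathcal N. \tag{6}
$$

If $\tau_k(y)=0$, the two functions are equal. Otherwise, $H[\theta_{k-1}(y)]$ is a maximum of affine functions whose gradients increase from $(0,0)$ to $(1,0)$, and the gradient of $\tau_k(y)a_k$ is at least $(1,0)$. So (1) applies to (4).

We have $F_y^J=(s-r-1)_+\in\mathcal N$. At a vertex $y=e_j$, all $\tau_l(y)$ with $l>r$ are $0$ or $1$, so (6) gives $F^r_{e_j}\in\mathcal N$. Taking convex combinations gives $F_y^r\in\mathcal N$ for all $y\in M_{r+1}$. Alternating (6) with convex combinations now gives $F_y^{k-1}\in\mathcal N$ for all $y\in M_k$, for $k=r,\dots,1$. This proves the first statement.

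For the converse, consider the neurons $G$ that are affine on every cell of $\Omega_k$, vanish on one of these cells, and have $\eta(G)\neq0$. Let $Y_k$ be the set of their vectors $\eta(G)$, scaled to lie in $\Delta$. By Proposition 4, $Y_k\subseteq K_k$.

The map $\eta$ is linear, vanishes on affine functions, and does not depend on $k$. Also $\eta(f)=y^*$. Apply Proposition 2(a) to the output and the cells of $\Omega_1$, and then apply $\eta$. This writes $y^*$ as a nonnegative combination of $Y_1$. The combination is convex because all the points lie in $\Delta$.

Every cell of $\Omega_{k+1}$ is a cell of $\Omega_k$. So the same argument, applied to a neuron that defines a point of $Y_k$, gives $Y_k\subseteq\operatorname{conv}Y_{k+1}$. Downward induction on $k$ gives $Y_k\subseteq K_k\cap M_{k+1}$. ∎

For the smallest instance, take $N=r=\varepsilon=1$ and $L_1(y)=y/2$. Then $K_1=\emptyset$ and

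$$
f=\max\Big\{(s)_+,\ \ \tfrac12\big(z+s-3+(s)_++(s-1)_+\big),\ \ \tfrac32(z+s-5)+(s-2)_+\Big\}.
$$

This function has seven pieces. It is convex and nondecreasing, and its gradient is nondecreasing. By Theorems 1 and 2, it is not even a limit of monotone networks.

### 3.2. Iterated Convex Hulls

It is easier to encode computations in the cube $[-1,1]^d$. An *instruction* is either a rational closed half-space or a set $\{\xi:\xi_j=\pm1\}$. The *outcome* of a list of instructions is defined by

$$
\langle\ \rangle=[-1,1]^d,\qquad \langle E_1,\dots,E_q\rangle=\operatorname{conv}\big(E_1\cap\langle E_2,\dots,E_q\rangle\big).
$$

This is sequential convexification (Balas, 1998), with linear constraints inserted between the steps. Consecutive half-spaces act as their intersection, so a system of linear equations and inequalities may be treated as a single instruction.

Every list can be put in the form (3). Take $N=2d$ and embed the cube in $\Delta$ by $y=\frac1{2d}(\mathbf 1+\xi,\mathbf 1-\xi)$. The origin becomes the barycenter, which we take as $y^*$.

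- On $\Delta$, any half-space can be written as $g(y)\ge0$ with $g$ linear. It equals $K_k$ for $L_k(y)=\mathbf 1^\top y+c\,g(y)$, where $c>0$ is small enough to make all coefficients positive.
- We append the $d$ half-spaces $y_j+y_{d+j}\ge1/d$ to the end of the list. Then $M_{q+1}$ is the image of the cube.
- On this image, $\xi_j=\pm1$ is the condition defining $K_k$ for $L_k(y)=d\,y_j$.

Thus $r=q+d$, and $y^*\in M_1$ if and only if $0\in\langle E_1,\dots,E_q\rangle$.

We use the following result of Balaji et al. (2019, Theorem 1). Consider a finite Markov decision process with rational transition probabilities $P_a(i,j)$, rewards $R(i,a)$ and discount factor $\gamma\in(0,1]$. Its optimal values are given by $W_0=0$ and

$$
W_{t+1}(i)=\max_a\Big\{R(i,a)+\gamma\sum_jP_a(i,j)W_t(j)\Big\}.
$$

*Given the process, a state $i_0$, an action $a_0$ and a horizon $h\ge1$ in binary, it is EXPTIME-complete to decide whether $a_0$ attains the maximum that defines $W_h(i_0)$.*

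**Proposition 5.** *It is EXPTIME-hard to decide whether the outcome of a given list of instructions contains the origin.*

*Proof. Step 1: long paths.* We use the standard primal and dual linear programs of a decision process. Hardness for long paths in a polyhedral relation also appears in (*On the Termination of Linear Constraint Loops*, 2026, Theorem 45), and we claim no novelty for this step.

A configuration $(\mu,w,U)$ consists of numbers $\mu(i,a)\in[0,1]$ and numbers $w$ and $U(i)$ of absolute value at most $1+h\max|R|$. Let $\Pi$ be the polytope of pairs of configurations, the second one primed, such that

$$
\begin{gathered}
\sum_a\mu'(j,a)=\gamma\sum_{i,a}\mu(i,a)P_a(i,j)\quad\text{for all }j,\qquad w=w'+\sum_{i,a}\mu(i,a)R(i,a),\\
U(i)\ge R(i,a)+\gamma\sum_jP_a(i,j)U'(j)\quad\text{for all }i,a.
\end{gathered}
$$

Consider paths $(\mu_t,w_t,U_t)_{t=0}^h$ whose consecutive pairs lie in $\Pi$ and which satisfy

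$$
\mu_0=\text{the unit mass at }(i_0,a_0),\qquad w_h=0,\qquad U_h=0,\qquad w_0\ge U_0(i_0). \tag{7}
$$

On such a path, the $\mu_t$ are the discounted state–action frequencies of the policy that chooses actions in proportion to $\mu_t(i,\cdot)$. This policy starts with $a_0$ and has expected reward $w_0$. Induction gives $U_t\ge W_{h-t}$, so the last condition in (7) makes $a_0$ optimal. Conversely, if $a_0$ is optimal, an optimal policy starting with $a_0$ and the values $U_t=W_{h-t}$ give such a path. From now on, rescale the configurations so that every coordinate ranges over $[-1,1]$.

*Step 2: halving the length.* Put $h_1=h$ and $h_{k+1}=\lfloor h_k/2\rfloor$, stopping at $h_\kappa=1$. Let $Z_k$ be the set of pairs of configurations joined by a path of length $h_k$. Then $Z_\kappa=\Pi$, and for $k<\kappa$,

$$
Z_k=\{x:\ (x,x^+,x^-)\in\Lambda_k\ \text{ for some }x^+,x^-\in Z_{k+1}\}.
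$$

Here the linear system $\Lambda_k$ says that $x$ starts where $x^+$ starts and ends where $x^-$ ends. It also says that the end of $x^+$ and the start of $x^-$ are equal if $h_k$ is even, and form a pair in $\Pi$ if $h_k$ is odd.

The coordinates of our cube are pairs of configurations $x_1,\dots,x_\kappa$, together with a vector $p_k$ of the same dimension and a scalar $\beta_k$ for each $k<\kappa$. Block $\kappa$ of the list is the instruction $x_\kappa\in\Pi$. For $k<\kappa$, block $k$ consists of the following instructions, in this order:

1. $\beta_k=0$ and $(x_k,\ x_{k+1}+p_k,\ x_{k+1}-p_k)\in\Lambda_k$;
2. $\beta_k=\pm1$;
3. $\|x_{k+1}-p_k\|_\infty\le1-\beta_k$ and $\|x_{k+1}+p_k\|_\infty\le1+\beta_k$.

The third instruction is the usual linearization of a product. When $\beta_k=\pm1$, it says exactly that $p_k=\beta_kx_{k+1}$.

Let $O_k$ be the outcome of blocks $k,\dots,\kappa$. Membership in $O_k$ does not depend on the variables with index below $k$. We claim that the projection of $O_k$ onto $x_k$ is $Z_k$. This is clear for $k=\kappa$. For $k<\kappa$, consider the two convex sets

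$$
O^\pm=\{\xi\in O_{k+1}:\ \beta_k=\pm1,\ \ p_k=\pm x_{k+1}\}.
$$

The points of $\operatorname{conv}(O^+\cup O^-)$ with $\beta_k=0$ are the midpoints of a point $\xi^+\in O^+$ and a point $\xi^-\in O^-$. At such a midpoint, $x_{k+1}\pm p_k$ equals the $x_{k+1}$-component of $\xi^\pm$. By induction, these two components range independently over $Z_{k+1}$, while $x_k$ is free. The first instruction now gives the claim.

Finally, put the conditions (7) on $x_1$ at the front of the list. The outcome $O$ of the full list is nonempty exactly when $a_0$ is optimal.

*Step 3: centering.* Add a coordinate $\sigma\in[-1,1]$. Replace each half-space $\alpha^\top\xi\le c$ by the pair

$$
\alpha^\top\xi\le c+D(1-\sigma),\qquad-\alpha^\top\xi\le c+D(1+\sigma),\qquad\text{where } D=\|\alpha\|_1+|c|.
$$

On the face $\sigma=1$ this is the original half-space, and on the face $\sigma=-1$ it is its reflection in the origin. The instructions $\xi_j=\pm1$ are unchanged by reflection. For subsets of the cube, intersecting with a face commutes with taking the convex hull. So the new outcome meets the two faces in $O\times\{1\}$ and $(-O)\times\{-1\}$.

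Now put the instruction $\sigma=\pm1$ at the front. The outcome becomes the convex hull of these two sets, which contains the origin exactly when $O\neq\emptyset$. All three steps take polynomial time. ∎

**Theorem 3.** *The following problems are EXPTIME-complete, and they remain so for $n=2$.*

*(a) Given rational affine functions on $\mathbb R^n$, decide whether their maximum is computed by a monotone network.*

*(b) Given finitely many rational points of $\mathbb R^n$ with rational labels, decide whether some monotone network fits them exactly.*

*Proof.* In (a), the pieces and their adjacencies can be found by linear programming. Both problems are then linear programs of exponential size, by Theorem 1 and Proposition 3. So both lie in EXPTIME.

Given a list of instructions, put it in the form (3) and construct $f$ by (5). This takes polynomial time. By Theorem 2, $f\in\mathcal N$ exactly when the outcome contains the origin. So (a) is hard by Proposition 5.

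For (b), take the vertices and one interior point of each polygon $C_v\cap B$, and label them by $f$. A convex function that fits these data is at most $f$ on each polygon and touches $f$ at an interior point. It therefore equals $f$ on $B$. By Theorem 2, the data can be fitted exactly when the outcome contains the origin. ∎

By the time hierarchy theorem, neither problem has a polynomial-time algorithm. Unless NP = EXPTIME, neither the positive nor the negative answers have certificates that can be checked in polynomial time. The dimension is optimal, since every convex nondecreasing piecewise linear function of one variable lies in $\mathcal N$ by (1).

## 4. Size of the Representations

The networks built in Theorem 1 can be exponentially large, and this cannot be avoided.

**Theorem 4.** *For every $d\ge1$, there is a function $f\in\mathcal N$ of two variables, with at most $(6d+1)(4d+3)$ pieces, such that every monotone network computing $f$ has at least $2^d$ neurons.*

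*Proof.* For $j=1,\dots,d$ in turn, list the instructions $\xi_j\le0$, $\xi_j\ge0$ and $\xi_j=\pm1$. By downward induction, the outcome of the groups $j,\dots,d$ is the part of the cube where $\xi_j=\dots=\xi_d=0$. So the full outcome contains the origin, and the function (5) lies in $\mathcal N$. Here $r=4d$ and $J=6d$, which gives the bound on the number of pieces.

Take a network for $f$ with $p$ neurons. Let $X_j$ be the set $Y_{3j}$ of Theorem 2, read in the cube, and let $X_0=\{0\}$. Then $|X_d|\le p$ and $X_{j-1}\subseteq\operatorname{conv}X_j$. For $j\ge1$, every point of $X_j$ has $\xi_j=\pm1$ and $\xi_{j+1}=\dots=\xi_d=0$.

We show by induction that $X_j$ contains $\{\pm1\}^j\times\{0\}^{d-j}$. Write a point of $\{\pm1\}^{j-1}\times\{0\}^{d-j+1}$ as a convex combination of points of $X_j$ with positive coefficients. Its first $j-1$ coordinates are extreme, so all these points share them. Its coordinate $j$ is zero, so both signs of $\xi_j$ occur. Hence $p\ge|X_d|\ge2^d$. ∎

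## 5. Differences of Two Networks

Nar & Sastry (2018) add a large quadratic to a smooth function to make it convex, and then use two networks with nonnegative weights, one for the sum and one for the added term. We use a piecewise linear form of this device to determine exactly what a pair of monotone networks computes. We begin with the convex case. The passage from a subdivision to a signed sum of maxima follows Bakaev et al. (2025).

**Proposition 6.** *Every oriented convex piecewise linear function on $\mathbb R^n$ is a difference of two monotone networks of depth at most $n$. For $n=2$ and a function with $m$ pieces, $O(m)$ neurons suffice.*

*Proof.* The subdifferentials $\partial f(x)$ form a polytopal subdivision of $Q=\operatorname{conv}\{\nabla v:v\in V\}$. Its vertices are the gradients $\nabla v$, and its edges join the gradients of adjacent pieces. The convex conjugate $f^*$ is affine on each polytope of the subdivision, and $f^*(\nabla v)=-v(0)$.

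Each of these polytopes has a coordinatewise least vertex. Indeed, no edge is orthogonal to $\mathbf 1$, so the sum of the coordinates has a unique minimizing vertex. Every other vertex reaches it by an edge path along which this sum decreases. Since $f$ is oriented, no coordinate increases along the path.

Take the pulling triangulation $\Sigma$ with the vertices ordered by coordinate sum. That is, triangulate each polytope, in order of increasing dimension, by coning from its least vertex over the facets that do not contain this vertex. The vertices of every simplex then form a chain with at most $n+1$ members. We identify each simplex with the corresponding set of pieces.

Fix $x$. The function $\psi(g)=g^\top x-f^*(g)$ is concave on $Q$, is affine on each simplex, and satisfies $\psi(\nabla v)=v(x)$. For $\lambda\le f(x)$, the set $\{\psi\ge\lambda\}$ is nonempty and convex. It deformation retracts onto the subcomplex spanned by the vertices with $\psi\ge\lambda$, by sending the barycentric weights of the other vertices to zero. This subcomplex therefore has Euler characteristic one. For $\lambda>f(x)$ it is empty. Hence, for all $\lambda$,

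$$
\sum_{S\in\Sigma}(-1)^{|S|-1}\,\mathbb I\Big[\min_{v\in S}v(x)\ge\lambda\Big]=\mathbb I\,[f(x)\ge\lambda],
$$

where $S$ ranges over the nonempty simplices. Integrate in $\lambda$ from a value below all $v(x)$, and use $\sum_S(-1)^{|S|-1}=1$. This gives

$$
f=\sum_{S\in\Sigma}(-1)^{|S|-1}\min_{v\in S}v,\qquad\text{where}\qquad \min_{v\in S}v=\sum_{\emptyset\neq S'\subseteq S}(-1)^{|S'|-1}\max_{v\in S'}v .
$$

Every $S'$ is a chain. By (1), its maximum is an affine function plus a monotone network with at most $n$ neurons. Every affine function is a difference of two members of $\mathcal L$, so collecting terms by sign gives the two networks. In the plane, $\Sigma$ has $O(m)$ simplices. ∎

**Theorem 5.** *A piecewise linear function $f:\mathbb R^n\to\mathbb R$ is a difference of two monotone networks if and only if it is affine on each region of some finite arrangement of hyperplanes with nonnegative normals. In that case, both networks can be chosen to have depth at most $n$.*

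*Proof.* The condition holds for affine functions and is preserved by linear combinations. Suppose that $G\in\mathcal N$ satisfies it. Then so does $(G)_+$, after we add the zero sets of the nonconstant pieces of $G$, whose gradients are nonnegative. This proves necessity.

Conversely, write the hyperplanes as $\{\ell_i=0\}$ with $\ell_i\in\mathcal L$, and let $\Phi=\sum_i(\ell_i)_+$. Across each wall contained in $\{\ell_i=0\}$, the formula for $f$ changes by a multiple of $\ell_i$. There are finitely many walls. For large $\alpha$, the function $f+\alpha\Phi$ is therefore convex across every wall, and hence convex. It is oriented because the facets of its cells lie in the arrangement. Apply Proposition 6 to $f+\alpha\Phi$ and subtract the one-layer network $\alpha\Phi$. ∎

In particular, the functions in Theorem 4 need $2^d$ neurons in a single monotone network of any depth. They are nevertheless differences of two monotone networks of depth two with $O(d^2)$ neurons.

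## 6. Discussion

The local condition of Bakaev et al. (2026) is exact up to one subtraction. A convex piecewise linear function $f$ is oriented if and only if $f+g\in\mathcal N$ for some $g\in\mathcal N$. Whether one can take $g=0$ is a global question. It is answered by the recursion (2), and it is complete for exponential time.

Our hardness results concern exact representation and exact fitting. By Proposition 3, data that cannot be fitted have a positive minimum training error, but our reduction gives no useful lower bound on this error. We have not determined the complexity of fitting to within an inverse polynomial error.

The worst-case size of a monotone network for a representable function with $m$ pieces lies between $2^{\Omega(\sqrt m)}$ and $2^{O(m\log m)}$. The correct exponent remains open, even in the plane.

## References

Amos, B., Xu, L., and Kolter, J. Z. Input convex neural networks. *ICML*, 2017.

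Arora, R., Basu, A., Mianjy, P., and Mukherjee, A. Understanding deep neural networks with rectified linear units. *ICLR*, 2018.

Bakaev, E., Brunck, F., Hertrich, C., Reichman, D., and Yehudayoff, A. On the depth of monotone ReLU neural networks and ICNNs. arXiv:2505.06169, revised version, 2026.

Bakaev, E., Brunck, F., Hertrich, C., Stade, J., and Yehudayoff, A. Better neural network expressivity: subdividing the simplex. arXiv:2505.14338, 2025.

Balaji, N., Kiefer, S., Novotný, P., Pérez, G. A., and Shirmohammadi, M. On the complexity of value iteration. *ICALP*, 2019. arXiv:1807.04920.

Balas, E. Disjunctive programming: properties of the convex hull of feasible points. *Discrete Applied Mathematics*, 89:3–44, 1998.

Bilmes, J. and Bai, W. Deep submodular functions. arXiv:1701.08939, 2017.

Chen, Y., Shi, Y., and Zhang, B. Optimal control via neural networks: a convex approach. *ICLR*, 2019.

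Daniels, H. and Velikova, M. Monotone and partially monotone neural networks. *IEEE Transactions on Neural Networks*, 21(6):906–917, 2010.

Hertrich, C. and Loho, G. Neural networks and (virtual) extended formulations. arXiv:2411.03006, 2024.

Hertrich, C. and Stargalla, M. Tropical circuits with scalar multiplication gates. arXiv:2607.11540, 2026.

Nar, K. and Sastry, S. Residual networks: Lyapunov stability and convex decomposition. arXiv:1803.08203, 2018.

*On the Termination of Linear Constraint Loops.* arXiv:2612.20477, 2026.

Rockafellar, R. T. *Convex Analysis.* Princeton University Press, 1970.

Valerdi, J. L. On minimal depth in neural networks. arXiv preprint, 2024.
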